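# A Single-Induction Proof of the Sampling Bound for Conditional Value-at-Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization of conditional value-at-risk (CVaR) is usually carried out on $N$ independent samples of the uncertain data. For a bounded convex cost whose associated function set has VC dimension $h$, Takeda and Kanamori bounded the resulting error in the optimal value. Their proof quotes Vapnik's uniform law of large numbers, which contains the main difficulty and requires $2N\ge h$.

We give a self-contained proof of their bound under the same assumptions, with a smaller constant. One induction on $N$ shows that the expected maximum of a family of likelihood ratios is at most the expected number of shattered subsets of the sample. Markov's inequality and integration over level sets then give the theorem. The proof uses no second sample, no symmetrization and no union bound over traces. An example shows that the condition $2N\ge h$ cannot simply be omitted.

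**Key words.** Conditional Value-at-Risk, Monte Carlo Sampling, VC Dimension, Uniform Convergence, Shattered Sets.

## 1 Introduction

CVaR [11] measures a decision by its mean cost over the worst fraction $1-\beta$ of outcomes. Takeda and Kanamori [14] applied it to statistical learning as a criterion lying between the average case and the worst case. In practice the expectation defining CVaR is replaced by a sample mean. Their main result, Theorem 3.3 of [14], bounds the effect of this replacement on the optimal value.

The proof in [14] is a short deduction from the uniform law of large numbers of Vapnik and Chervonenkis [15, 16], so a complete proof has to supply that law. The shortest earlier proofs known to us proceed in five steps. They introduce a second sample, exchange the two samples by random signs, take a conditional union bound over the traces of the class, and bound the exponential moment of a sum of signs. Finally they count the traces by the Sauer–Shelah lemma [12, 13], which needs an induction of its own. Devroye & Lugosi [4] give a textbook account, and Portier [9] gives a recent compact form of the probabilistic steps.

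In this paper, we show that the induction in the last step can do the probabilistic work too. We start from the usual proof of Pajor's form [8] of the Sauer–Shelah lemma, which splits a class at one point and counts shattered sets. We run that induction on the expected maximum of a likelihood ratio in place of the number of traces. This has the following consequences.

(i). The first four steps disappear. They are replaced by one comparison inside the induction, inequality (7) below, and by the elementary bounds on $\log(1+x)$. No theorem of learning theory or combinatorics is quoted.

(ii). Nothing is lost in the conclusion. Under the assumptions of [14], including $2N\ge h$, our error bound is at most $\sqrt2/(3-\beta)$ times theirs.

Several ingredients are borrowed. The counting inequality (5) is the classical step in the proof of Pajor's lemma. The likelihood ratio is the exponential tilting behind Chernoff's bound [2]. The passage from sets to functions through level sets is Vapnik's [15], and the comparison of optimal values is as in [14]. Our contribution is Lemma 4.1, of which we know no earlier appearance.

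Other authors have modified or avoided symmetrization. Catoni [1] works with an exchangeable shadow sample of arbitrary size. Csikós & Mustafa [3] treat finite set systems by repeated subsampling and chaining. Both rely on a separate bound for the number of traces. Hanneke & Shaeiri [5] use weighted counts of shattered sets for a different purpose, namely cardinality and packing bounds. For CVaR itself, later work includes bounds through Rademacher averages [6] and bounds for heavy-tailed losses [7].

Section 2 fixes the setting, and Section 3 states the theorem. The whole proof is in Section 4, and Section 5 concludes.

## 2 Preliminaries

### 2.1 CVaR Robust Problem

Let $X\subset R^n$ be a nonempty convex set, and let $\mu$ be a probability measure on an uncertainty set $\mathcal U$. The cost $f(x,u)$ is measurable in $u$ and, as throughout [14], convex in $x$. We assume
$$|f(x,u)|\le M\qquad (x\in X,\ u\in\mathcal U).$$
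Boundedness of $X$ and $\mathcal U$ and the existence of a density, also assumed in [14], will not be needed.

Fix $\beta\in(0,1)$, and let $u_1,\dots,u_N$ be independent samples from $\mu$, with empirical measure $\mu_N$. For $z=(x,\alpha)\in X\times R$, put
$$l_z(u):=\alpha+\frac{[f(x,u)-\alpha]^+}{1-\beta}=\max\Big\{\alpha,\ \frac{f(x,u)-\beta\alpha}{1-\beta}\Big\}.\tag{1}$$
The CVaR robust problem and its empirical version minimize, respectively,
$$F_\beta(z):=\int l_z\,d\mu\qquad\text{and}\qquad\widehat F_\beta(z):=\int l_z\,d\mu_N$$
over $X\times R$. We write optimal values as infima, so that attainment need not be assumed.

### 2.2 VC Dimension

A class $\mathcal C$ of subsets of $\mathcal U$ *shatters* a finite set $V$ if every subset of $V$ equals $C\cap V$ for some $C\in\mathcal C$. Its *VC dimension* is the largest size of a shattered set. Replacing all members by their complements does not change it.

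Let
$$T:=X\times[-M,M],\qquad \mathcal F_\beta:=\{l_z: z\in T\},$$
and let $a$ and $b$ be the infimum and supremum of all values of these functions. We use Vapnik's definition [15], to which [14] refers. The VC dimension of $\mathcal F_\beta$ is that of the class of level sets
$$C_{z,t}:=\{u\in\mathcal U: l_z(u)\ge t\},\qquad z\in T,\quad a<t<b.$$

## 3 Error Bound for the Empirical Problem

The bound of [14] is
$$\mathcal E_\beta(N,\eta):=\frac{2M(3-\beta)}{1-\beta}\sqrt{\frac{h\log 2N+h-h\log h-\log(\eta/4)}{N}}+\frac1N,$$
with the convention $0\log0=0$. We also write $S:=\sum_{k=0}^h\binom Nk$. The following theorem is proved in Section 4.

**Theorem 3.1.** *In the setting of Section 2, suppose that $\mathcal F_\beta$ has VC dimension at most $h<\infty$. For every $N\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\Big|\inf_{X\times R}\widehat F_\beta-\inf_{X\times R}F_\beta\Big|\le\frac{2M}{1-\beta}\sqrt{\frac{2\log(2S/\eta)}{N}}.\tag{2}$$
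*If $2N\ge h$, the right-hand side is at most*
$$\frac{\sqrt2}{3-\beta}\Big(\mathcal E_\beta(N,\eta)-\frac1N\Big)<\mathcal E_\beta(N,\eta).\tag{3}$$

Since $\mathcal E_\beta(N,\eta)\to0$ as $N\to\infty$ for each $\eta$, we also recover Corollary 3.4 of [14].

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the empirical optimal value tends in probability to the true optimal value as $N\to\infty$.*

In [14], the condition $2N\ge h$ appears in Theorem 4.1, from which Theorem 3.3 is deduced, but it is not repeated in Theorem 3.3. It has to be read into that theorem, which is false if $N$ is left unrestricted.

**Example 3.3.** Let $\mu$ be uniform on $(0,7]$, and take
$$X=\Big\{x\in R^7: x\ge0,\ \sum_j x_j=14\Big\},\qquad f(x,u)=x_{\lceil u\rceil},\qquad M=14.$$
The level sets are exactly the unions of the seven intervals $(j-1,j]$, so $h=7$. Since $l_z\ge f(x,\cdot)$, we have $F_\beta\ge2$. For $N=1$ the empirical optimal value is always $0$. However, $\eta=4(2e/7)^7\approx0.68$ gives $\mathcal E_\beta(1,\eta)=1$.

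## 4 Convergence by Induction on the Sample Size

### 4.1 Likelihood Ratios and Shattered Sets

In this subsection $(\mathcal U,\mu)$ may be any probability space. Fix $\theta\in(0,1]$. For a measurable set $C$ and a finite class $\mathcal C$ of such sets, define
$$L_N(C):=\prod_{i=1}^N\frac{1+\theta\,\mathbf 1_C(u_i)}{1+\theta\mu(C)},\qquad Z_N(\mathcal C):=\max_{C\in\mathcal C}L_N(C).$$
Each factor has mean one. Call an index set $I\subset\{1,\dots,N\}$ *shattered* if the points $u_i$, $i\in I$, are distinct and form a set shattered by $\mathcal C$. Let $s_N(\mathcal C)$ be the number of shattered index sets. For the empty class, both $Z_N$ and $s_N$ are zero.

**Lemma 4.1.** *For every $N\ge0$ and every finite class $\mathcal C$ of measurable sets,*
$$\boldsymbol E[Z_N(\mathcal C)]\le\boldsymbol E[s_N(\mathcal C)].\tag{4}$$

*Proof:* We use induction on $N$, for all classes at once. We may assume that $\mathcal C$ is nonempty. For $N=0$ both sides equal $1$. For $N\ge1$, split the class at the last sample:
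$$\mathcal C_0:=\{C\in\mathcal C:u_N\notin C\},\qquad\mathcal C_1:=\{C\in\mathcal C:u_N\in C\}.$$
If $I\subset\{1,\dots,N-1\}$ is shattered by one of the two parts, it is shattered by $\mathcal C$. If it is shattered by both, then $\mathcal C$ also shatters $I\cup\{N\}$. Hence
$$s_{N-1}(\mathcal C_0)+s_{N-1}(\mathcal C_1)\le s_N(\mathcal C).\tag{5}$$
Given $u_N$, the two parts are fixed classes and $u_1,\dots,u_{N-1}$ are still independent samples from $\mu$. The induction hypothesis therefore applies to each part, and it remains to prove
$$\boldsymbol E[Z_N(\mathcal C)]\le\boldsymbol E[Z_{N-1}(\mathcal C_0)+Z_{N-1}(\mathcal C_1)].\tag{6}$$

For this, fix $u_1,\dots,u_{N-1}$ and write
$$L_N(C)=w(C)\big(1+\theta\,\mathbf 1_C(u_N)\big),\qquad w(C):=\frac{L_{N-1}(C)}{1+\theta\mu(C)}.$$
Choose $B\in\mathcal C$ maximizing $w$. This choice does not involve $u_N$. Let $\mathcal A$ be whichever of $\mathcal C_0,\mathcal C_1$ contains $B$, and let $\mathcal D$ be the other. A set $C\in\mathcal A$ agrees with $B$ at $u_N$, so $L_N(C)\le L_N(B)$. For $C\in\mathcal D$, since $\theta\le1$,
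$$L_N(C)\le 2w(C)\le w(B)+w(C)\le L_N(B)+L_{N-1}(C).$$
The two cases together give
$$Z_N(\mathcal C)\le L_N(B)+Z_{N-1}(\mathcal D).\tag{7}$$
The mean of $L_N(B)$ over $u_N$ is $L_{N-1}(B)$. This is at most $Z_{N-1}(\mathcal A)$ for every value of $u_N$, because $B\in\mathcal A$. So the mean of $Z_N(\mathcal C)$ over $u_N$ is at most that of
$$Z_{N-1}(\mathcal A)+Z_{N-1}(\mathcal D)=Z_{N-1}(\mathcal C_0)+Z_{N-1}(\mathcal C_1).$$
Averaging over $u_1,\dots,u_{N-1}$ proves (6). ∎

**Corollary 4.2.** *Let $\mathcal C$ be a countable class of measurable sets with VC dimension at most $h$. For $N\ge1$ and $\theta>0$,*
$$\Pr\Big\{\sup_{C\in\mathcal C}|\mu_N(C)-\mu(C)|>\theta\Big\}\le2S\,e^{-N\theta^2/2}.$$

*Proof:* The event is empty if $\theta>1$, so let $\theta\le1$. The event is an increasing union of the corresponding events for finite subclasses, so we may also take $\mathcal C$ finite. From $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$, we get
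$$\frac1N\log L_N(C)=\mu_N(C)\log(1+\theta)-\log\big(1+\theta\mu(C)\big)\ge\theta\big(\mu_N(C)-\mu(C)\big)-\frac{\theta^2}2.\tag{8}$$
Thus, if $\mu_N(C)-\mu(C)>\theta$ for some $C$, then $Z_N(\mathcal C)>e^{N\theta^2/2}$. Shattered index sets have at most $h$ elements, so $s_N(\mathcal C)\le S$. By (4) and Markov's inequality, this one-sided event has probability at most $Se^{-N\theta^2/2}$. The same argument for the complements handles the other sign. ∎

### 4.2 Proof of Theorem 3.1

By (1), $l_z(u)$ decreases in $\alpha$ for $\alpha\le-M$ and increases for $\alpha\ge M$. Both infima in (2) may therefore be taken over $T$. For $z\in T$, (1) also gives $-M\le l_z\le M(1+\beta)/(1-\beta)$, so
$$b-a\le\frac{2M}{1-\beta}.\tag{9}$$

To settle measurability, let $T_0$ be a countable dense subset of the relative interior of $T$. A finite convex function $G$ on $T$ has the same infimum over $T_0$ as over $T$. Indeed, $G$ is continuous on the relative interior, and for $z\in T$, $z_0\in T_0$ and $0<\lambda\le1$ the point $(1-\lambda)z+\lambda z_0$ lies in the relative interior [10, Theorems 10.1 and 6.1]. Its value is at most $(1-\lambda)G(z)+\lambda G(z_0)$, which tends to $G(z)$ as $\lambda\to0$. This applies to $F_\beta$ and $\widehat F_\beta$, and it is our only use of convexity.

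Now put $\theta:=\sqrt{2\log(2S/\eta)/N}$. By Corollary 4.2, with probability at least $1-\eta$,
$$|\mu_N(C_{z,t})-\mu(C_{z,t})|\le\theta$$
for all $z\in T_0$ and all rational $t\in(a,b)$. Both measures of $C_{z,t}$ are left continuous in $t$, so the inequality extends to every $t\in(a,b)$. On this event, each $z\in T_0$ satisfies
$$|\widehat F_\beta(z)-F_\beta(z)|=\Big|\int_a^b\big(\mu_N(C_{z,t})-\mu(C_{z,t})\big)\,dt\Big|\le(b-a)\theta.$$
The two infima then differ by at most $(b-a)\theta$, and (9) gives (2).

Finally, let $1\le h\le2N$ and $r:=h/(2N)\le1$. Then $r^hS\le(1+r)^N\le e^h$, and hence
$$\log(2S/\eta)\le h\log2N+h-h\log h-\log(\eta/4).$$
This also holds for $h=0$, where $S=1$. Substituting it into (2) gives (3). ∎

**Remark 4.3.** Some authors define the VC dimension of a function set through its subgraphs $G_z:=\{(u,t):l_z(u)\ge t\}$. Theorem 3.1 holds with that definition too. We may assume $a<b$ and $\theta\le1$. Attach to each $u_i$ an independent $t_i$, uniform on $(a,b)$, and let $\nu$ and $\nu_N$ be the law and the empirical measure of the pairs. By (4), (8) and monotone convergence,
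$$\boldsymbol E\Big[\exp\Big(N\theta\sup_{z\in T_0}\big(\nu_N(G_z)-\nu(G_z)\big)\Big)\Big]\le Se^{N\theta^2/2}.$$
Given $u_1,\dots,u_N$, the difference $\nu_N(G_z)-\nu(G_z)$ has mean $(\widehat F_\beta(z)-F_\beta(z))/(b-a)$. By Jensen's inequality we may replace it by this mean in the display. Markov's inequality, with the same argument for the complements, again gives $\sup_{T_0}|\widehat F_\beta-F_\beta|\le(b-a)\theta$ with probability at least $1-\eta$.

## 5 Conclusions

We proved the sampling bound of Takeda and Kanamori for bounded convex costs, with a smaller constant, on the whole range $2N\ge h$ covered by their argument. The proof rests on one observation. When a class is split at a fresh sample point, the expected maximal likelihood ratio is subadditive, while the number of shattered sets is superadditive.

We have not tried to optimize the bound. It keeps the logarithmic factor of [14], which chaining removes at the price of a longer proof. It would be interesting to know whether an induction as short as that of Lemma 4.1 can remove this factor as well.
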